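\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\NR}{\mathcal{N}_R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Lower Bounds on the Heads Needed to Cancel\\
the Residual of an Incremental Transformer}
\author{Claude}
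\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Incremental Transformer (INCRT) adds attention heads until a
residual matrix falls below a threshold $\theta$, and its head-count
law is logarithmic in $1/\theta$. The residual is a projected
commutator of the token Gram matrix with the antisymmetric part of the
attention weights. The analysis obtains its decay from the projector
alone. This paper determines how many heads are needed if the new
weights must reduce the commutator themselves.

On one batch, $R$ rank-two heads can always do as well as replacing the
$R+1$ largest singular values of the residual by their mean. This is
optimal within a factor of three for every prescribed leading spectrum.
A residual that INCRT projects away in one step can therefore need
$\Theta(1/\theta)$ heads under the eigenvalue criterion and
$\Theta(1/\theta^2)$ under the Frobenius criterion.

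Two batches are much harder. An explicit, well-conditioned pair in
dimension $d$ is constructed on which INCRT needs one step, and each
batch separately is cancelled exactly by at most one head. Serving both
needs $2^{\Theta(1/\theta)}$ heads under the eigenvalue criterion.
Removing even a third of the Frobenius norm needs $\Theta(d)$ heads.
\end{abstract}

%% ====================================================================
\section{Introduction}
\label{sec:intro}

A Transformer that grows during training needs a quantity that tells it
when to stop. In INCRT, proposed by Cirrincione \cite{incrt}, this
quantity is built from the \emph{motor}, the antisymmetric part $M$ of
the query--key product. If $C=X^\top X$ is the Gram matrix of a batch of
tokens, the residual is
\begin{equation}\label{eq:ares}
  A_{\rm res}=P_\perp\,\frac{CM+M^\top C}{2}\,P_\perp
  =\tfrac12\,P_\perp\,(CM-MC)\,P_\perp ,
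\end{equation}
where $P_\perp$ removes the directions already assigned to heads.
Theorem~7 of \cite{incrt} puts the number of heads at order
\begin{equation}\label{eq:law}
  \kappa_T^2\,\log(\Gamma_0/\theta).
\end{equation}
Here $\Gamma_0$ is the initial Frobenius norm of the residual, and
$\kappa_T$ is its ratio to the smallest eigenvalue captured by a head.

The birth of a head has two effects. It adds a rank-two motor to the
layer, and it shrinks the range of $P_\perp$. Only the second effect,
called \emph{deflation} below, is used to derive \eqref{eq:law}. Yet
$P_\perp$ does not appear in the forward pass, and the reason given for
choosing this residual is that the commutator vanishes when the motor
is aligned with the data \cite[Remark~8]{incrt}. A natural improvement
would thus be a bound like \eqref{eq:law} for \emph{cancellation}, in
which the added motors make the commutator small with no projector.

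This paper shows that no such improvement exists, whatever rule chooses
the heads, and finds the rates that hold instead.
Section~\ref{sec:background} discusses earlier work.
Section~\ref{sec:model} defines the problem and two examples, and
Section~\ref{sec:theory} states the bounds.
Section~\ref{sec:counts} converts them into head counts, and
Section~\ref{sec:discussion} sets out their scope.

\paragraph{Contributions.}
The main result is Theorem~\ref{thm:two} (two-batch obstruction): one
deflation step can stand for exponentially many heads under the
eigenvalue criterion, and for a number proportional to the dimension
under the Frobenius criterion. It is accompanied by
(C1)~a one-batch lower bound for every leading spectrum
(Theorem~\ref{thm:one});
(C2)~a matching construction that needs no spectral gap
(Theorem~\ref{thm:avg}); and
(C3)~a construction matching the exponential rate
(Proposition~\ref{prop:exp}).

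%% ====================================================================
\section{Background and Related Work}
\label{sec:background}

\subsection{Growing Transformers and Head Counts}

The head count of \cite{incrt} counts deflation steps, and the
companion architecture \cite{ddcl} also uses a projected residual. A
later variant for adaptive control works with an effective rank
\cite{runtime}. Lower bounds on the number of heads are known for
representing given functions, such as nearest-neighbour retrieval
\cite{amsel} and parity \cite{rajaraman}. These do not concern the
commutator criterion, for which no earlier bound on cancellation is
known to the present author.

\subsection{Low-Rank Solutions of Sylvester Equations}

Cancellation asks for a low-rank approximate solution $N$ of
$CN-NC=-2A$. For Sylvester equations with a low-rank right-hand side
and normal coefficients whose spectra are well separated, rank
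logarithmic in the accuracy suffices \cite{beckermann}. Extensions
treat right-hand sides with decaying singular values \cite{townsend}
and non-normal coefficients \cite{clouatre}. Here the two coefficients
are equal, so there is no separation and those estimates do not apply.
Theorems~\ref{thm:one} and~\ref{thm:avg} give the worst-case residual
in this singular case. The one-batch example is made of the classical
Calogero--Moser matrices \cite{kks}.

\subsection{Truncation and Balayage}

A function with integrable gradient can be made Lipschitz by changing
it on a small set \cite{acerbi}. Theorem~\ref{thm:avg} is a matrix
statement of this kind, with the commutator as gradient and rank as
measure. Its proof uses a matrix form of Lindley's recursion
\cite{lindley} and of the divisible sandpile \cite{levine}. The scalar
sandpile decomposition, also called partial balayage, was recently used
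for weak-type inequalities by Ouyang, Spector and Stockdale \cite{oss}.
The closest estimate for matrices is the weak-type commutator
inequality of Caspers, Potapov, Sukochev and Zanin \cite{cpsz}. It
bounds the singular values of $[f(C),M]$ for Lipschitz $f$, but does
not supply a low-rank correction of $M$.

\subsection{Trees and Quasicentral Approximate Units}

The two-batch example draws on two known ideas. A branching tree
carries a unit flow of finite energy \cite{lyons}. Exponential growth
also prevents finite-rank approximations of the identity from almost
commuting with a tuple of operators in the Macaev norm, as Voiculescu
showed \cite{voiculescu}. The construction below realises both effects
with just two finite positive definite matrices. It allows corrections
of unrestricted norm, and it bounds the largest eigenvalue rather than
only the operator norm. Proposition~\ref{prop:exp} uses the standard
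averaging of nested projections behind quasicentral approximate units
\cite{arveson}.

%% ====================================================================
\section{The Cancellation Problem}
\label{sec:model}

\subsection{Notation}

The operator, Frobenius and trace norms are $\norm{\cdot}$,
$\norm{\cdot}_F$ and $\norm{\cdot}_1$, and $\ip{Y}{Z}=\tr(Y^*Z)$. The
Ky Fan norm $\norm{\cdot}_{(k)}$ is the sum of the $k$ largest singular
values. Nonnegative decreasing sequences are padded with zeros. For
such a sequence $s$, let $s^{[R]}$ be the result of replacing each of
its first $R+1$ entries by their mean.

A batch is identified with its Gram matrix $C\in\R^{d\times d}$. Every
positive semidefinite $C$ occurs, with $X=C^{1/2}$. The unprojected
residual of a skew-symmetric matrix $Y$ is the symmetric matrix
\[
  \A(Y)=\tfrac12[C,Y]=\tfrac12(CY-YC).
\]
For batches $C_1,C_2$ it is written $\A_1,\A_2$. If $\Pi$ projects
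orthogonally onto a subspace of one eigenspace of $C$, then
\begin{equation}\label{eq:diag}
  \Pi\,\A(Y)\,\Pi=0 .
\end{equation}
In particular $\A(Y)$ has trace zero, so $\lmax(\A(Y))\ge0$.

Let $M$ be the sum of the motors already in the layer. INCRT gives a
new head a motor of the form $ab^\top-ba^\top$. Thus $R$ births add an
element of
\[
  \NR=\{T-T^\top:\ T\in\R^{d\times d},\ \rank T\le R\},
\]
which is the set of skew-symmetric matrices of rank at most $2R$.

\begin{definition}[Cancellation counts]
$R_\lambda(\theta)$ is the least $R$ for which some $N\in\NR$ satisfies
$\lmax(\A_j(M+N))\le\theta$ on every batch $j$. The count
$R_\Gamma(\theta)$ is defined in the same way with
$\norm{\A_j(M+N)}_F\le\theta$.
\end{definition}

These are the stopping test and the sufficiency condition of
\cite{incrt}, without the projector. Taking $N=-M$ shows that both
counts are at most $d/2$. Motors are summed here, whereas \cite{incrt}
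averages them. Remark~\ref{rem:mean} treats the average.

\subsection{The One-Batch Example}
\label{sec:ex1}

Fix $\sigma_1\ge\dots\ge\sigma_K>0$ and $q\ge2$, and put $d=Kq$. Let
$C$ be any batch with distinct eigenvalues $c_1,\dots,c_d$, and work in
its eigenbasis. Split the coordinates into $K$ groups of size $q$. Let
$\Pi_k$ project onto group $k$, and let $u_k$ have entries $q^{-1/2}$
on that group and zero elsewhere. Put
\[
  A=\sum_{k=1}^K\sigma_k\Bigl(u_ku_k^\top-\frac1q\Pi_k\Bigr),
  \qquad
  M_{ab}=\frac{2A_{ab}}{c_a-c_b}\quad(a\ne b),\qquad M_{aa}=0 .
\]
Since $A$ is symmetric with zero diagonal, $M$ is skew-symmetric and
$\A(M)=A$.

\subsection{The Two-Batch Example}
\label{sec:ex2}

Fix $L\ge1$ and $0<\tau\le1$. Let $H_0$ be a line with unit vector $o$.
Put $H_{k+1}=\R^3\otimes H_k$, let $H'_{k+1}$ be a second copy of
$H_{k+1}$, and form the orthogonal sum
\[
  H=H_0\oplus H'_1\oplus H_1\oplus\dots\oplus H'_L\oplus H_L .
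\]
The spaces $H_k$ are the levels of a ternary tree. For $0\le k<L$ there
is one \emph{cell} of each of two kinds:
\[
  \mathcal C_{1,k}=H_k\oplus H'_{k+1}=\R^4\otimes H_k,
  \qquad
  \mathcal C_{2,k}=H'_{k+1}\oplus H_{k+1}=\R^6\otimes H_k .
\]
Cells of the same kind are mutually orthogonal. Define
\[
  g_1=\begin{pmatrix}0&1&2&0\\1&0&0&2\\2&0&0&1\\0&2&1&0\end{pmatrix},
  \qquad
  g_2=\begin{pmatrix}0&\diag(1,3,5)\\ \diag(1,3,5)&0\end{pmatrix}.
\]
The matrix $g_1$ has eigenvalues $\pm1,\pm3$ and eigenvectors
$\frac12(1,\pm1)\otimes(1,\pm1)$. The matrix $g_2$ has eigenvalues
$\pm1,\pm3,\pm5$ and eigenvectors $(e_\alpha,\pm e_\alpha)/\sqrt2$,
$\alpha=1,2,3$.

Let $B_j$ act on $H$ as $g_j\otimes I$ on each cell of kind $j$, and as
zero on the remaining level ($H_L$ for $j=1$, and $H_0$ for $j=2$). On
$\R^d=H\oplus H$, where $d=6\cdot3^L-4$, set
\begin{gather*}
  C_1=6I+\begin{pmatrix}B_1&0\\0&B_1\end{pmatrix},\qquad
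  C_2=6I+\begin{pmatrix}B_2+\tau oo^\top&0\\0&B_2-\tau oo^\top
  \end{pmatrix},\\
  M=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\end{gather*}
Both batches have spectrum in $[1,11]$, and $M$ is orthogonal.

%% ====================================================================
\section{Theoretical Results}
\label{sec:theory}

Each lower bound is followed by the construction that matches it.
Appendix~\ref{app:proofs} contains the proofs.

\subsection{One Batch}

\begin{theorem}[One-batch lower bound]
\label{thm:one}
In the example of Section~\ref{sec:ex1}:
\begin{enumerate}[leftmargin=2em,label=\upshape(\roman*)]
\item Deflating the $K$ leading eigenvectors leaves a negative
semidefinite residual of Frobenius norm at most
$\norm{\sigma}_2/\sqrt q$.
\item For every $R\ge0$ and every $N\in\NR$,
\begin{align*}
  \lmax(\A(M+N))&\ \ge\
  \max_{k\ge1}\frac{\sigma_1+\dots+\sigma_k}{k+2R}-\frac{\sigma_1}{q},\\
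  \norm{\A(M+N)}_F&\ \ge\
  \frac13\,\|\sigma^{[R]}\|_2-\frac{\norm{\sigma}_2}{\sqrt q}.
\end{align*}
\end{enumerate}
\end{theorem}

A deflation step deletes an eigenvalue. A new motor cannot change the
trace of the residual, so in this example it can only spread that
eigenvalue over more directions, at most two more per head. The next
result shows that such spreading is possible on every batch.

\begin{theorem}[Spectral averaging]
\label{thm:avg}
Let $C$ be real symmetric and $M$ real skew-symmetric, and let
$s_1\ge s_2\ge\cdots$ be the singular values of $\A(M)$. For each
$0\le R<d$ there is $N\in\NR$ with $\norm{N}_1\le2\norm{M}_1$ and
\[
  \norm{\A(M+N)}_{(k)}\le s^{[R]}_1+\dots+s^{[R]}_k
  \qquad\text{for all }k .
\]
In particular,
\[
  \norm{\A(M+N)}\le\frac{s_1+\dots+s_{R+1}}{R+1},
  \qquad
  \norm{\A(M+N)}_F\le\|s^{[R]}\|_2 .
\]
\end{theorem}

Neither the dimension nor the eigenvalues of $C$ enter the bound. In
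the one-batch example, $s\to\sigma$ in $\ell_2$ as $q\to\infty$. Taking
$k=R+1$ in Theorem~\ref{thm:one} shows that in this limit the upper and
lower bounds agree within a factor of three, for every $\sigma$ and
every $R$. For the largest eigenvalue the factor tends to two as
$R/K\to\infty$.

\begin{remark}[The exact constant over $\mathbb C$]
For skew-Hermitian corrections of rank $r$, the same proofs give the
upper bound $(s_1+\dots+s_{r+1})/(r+1)$ and, when $K=\sigma_1=1$, the
lower bound $1/(r+1)-1/d$. The constant $1$ in the upper bound is then
optimal.
\end{remark}

\subsection{Two Batches}

Algorithm~1 of \cite{incrt} recomputes the residual on each batch,
while the weights are shared between batches. Two batches already rule
out any analogue of Theorem~\ref{thm:avg}.

\begin{theorem}[Two-batch obstruction]
\label{thm:two}
In the example of Section~\ref{sec:ex2}:
\begin{enumerate}[leftmargin=2em,label=\upshape(\roman*)]
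\item $\A_1(M)=0$, and $\A_2(M)$ has rank two, with nonzero eigenvalues
$\pm\tau$ and Frobenius norm $\Gamma_0=\sqrt2\,\tau$. One deflation
step along these two eigenvectors makes both residuals zero. Moreover
$\A_2(M+N)=0$ for some $N\in\mathcal N_1$.
\item If $0\le m\le L$ and $2R<3^m$, then every $N\in\NR$ satisfies
\[
  \max_{j=1,2}\ \lmax(\A_j(M+N))\ \ge\ \frac{1}{\tau^{-1}+20m}.
\]
\item If $R\le d/24$, then every $N\in\NR$ satisfies
\[
  \max_{j=1,2}\ \norm{\A_j(M+N)}_F\ \ge\ \frac{\Gamma_0}{1+4\tau}.
\]
\end{enumerate}
\end{theorem}

The second batch requires the motor to be nearly zero at the root of
the tree. A low-rank correction leaves it unchanged on part of level
$m$, where $m$ is about $\log_3(2R)$. The transition between the two
must take place across $2m$ cells, and it produces a residual there.
For the largest eigenvalue this cost can be shared between the levels.
For the Frobenius norm sharing gains little, because the levels grow
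geometrically. By taking $\tau$ to be a small constant, the fraction
that $d/24$ heads can remove is made as small as desired.

\begin{proposition}[Exponentially many heads suffice]
\label{prop:exp}
Let $C_1,C_2$ be real symmetric with $\norm{C_j}\le c$, and let $M$ be
real skew-symmetric. Let $P$ be an orthogonal projector of corank $K$
with $\lmax(P\A_j(M)P)\le\theta_0$ for $j=1,2$, where $\theta_0\ge0$.
For each $m\ge1$ there is $N\in\NR$, with $R=K(2^m-1)$, such that
\[
  \lmax(\A_j(M+N))\le\theta_0+\frac{2c\norm{M}}{m},\qquad j=1,2 .
\]
\end{proposition}

Under the eigenvalue criterion, deflation therefore does imply a
dimension-free bound on cancellation. Theorem~\ref{thm:two}(ii) shows
that the exponential cost is necessary. Theorem~\ref{thm:two}(iii)
shows that the Frobenius criterion admits no dimension-free bound.

%% ====================================================================
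\section{Head Counts on the Examples}
\label{sec:counts}

\begin{corollary}[Head-count laws]
\label{cor:law}
Take $K=\sigma_1=1$ in the one-batch example and $\tau=1/8$ in the
two-batch example. For all sufficiently small $\theta$, and $d$
sufficiently large in terms of $\theta$, the counts are those of
Table~\ref{tab:law}, with absolute implied constants.
\end{corollary}

\begin{table}[ht]
\centering\small
\caption{Heads needed to reach threshold $\theta$.}
\label{tab:law}
\begin{tabular}{lcc}
\toprule
& Eigenvalue criterion & Frobenius criterion\\
\midrule
Deflation, either example & $1$ & $1$\\
Cancellation, one batch & $\Theta(1/\theta)$ & $\Theta(1/\theta^2)$\\
Cancellation, two batches & $2^{\Theta(1/\theta)}$ & $\Theta(d)$\\
\bottomrule
\end{tabular}
\end{table}

Both examples have $\kappa_T\le\sqrt2$, so \eqref{eq:law} is
$O(\log(1/\theta))$ on them. The gap appears at moderate sizes. With
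$d=256$ and $c_a=1+a/d$, the one-batch motor is $M_{ab}=2/(a-b)$, and
Theorems~\ref{thm:one} and~\ref{thm:avg} give
$9\le R_\lambda(0.05)\le21$. With $L=6$, the two-batch example has
$d=4370$, and no choice of $182$ heads brings both Frobenius norms
below $\frac23\Gamma_0$. The default threshold in \cite{incrt} is
$0.4\,\Gamma_0$.

\begin{remark}[The mean motor]
\label{rem:mean}
If motors are averaged, adding $R$ heads to $h$ existing ones
multiplies the ratio of final to initial residual by
$h/(h+R)\ge1/(R+1)$. This happens even when all new motors are zero,
which is why the sum is used above. The logarithmic law fails for the
average too. For large $d$, Theorem~\ref{thm:one} still forces
$\Omega((\Gamma_0/\theta)^{2/3})$ heads under the Frobenius criterion,
and Theorem~\ref{thm:two}(iii) forces $\Omega(\Gamma_0/\theta)$. In the
latter example, the best $R\le d/24$ heads improve on $R$ zero motors
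by a factor of at most $1+4\tau$.
\end{remark}

%% ====================================================================
\section{Discussion}
\label{sec:discussion}

The lower bounds use only the rank of the total change in the motor.
They hold when the heads are chosen jointly, with unbounded weights and
with both batches known in advance. A better gate or growth schedule
cannot avoid them. Pruning a rank-two head is also a rank-two change,
so for the summed motor they bound births and prunings together.

Three limitations should be kept in mind. First, the results do not
dispute that few deflation steps suffice. They determine what a small
deflation count implies about the weights. Second, $R$ measures added
key dimension. A trained head of key dimension $d_k$ has its motor in
$\mathcal N_{d_k}$, so for such heads the counts are divided by $d_k$.
Third, the bounds are worst-case statements about the geometric
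criterion. They make no claim about task loss or about typical data.

%% ====================================================================
\section{Conclusion}

The logarithmic head-count law of INCRT depends on its projector. When
the added motors must reduce the residual themselves, the worst-case
count on one batch is polynomial in the accuracy and is governed by the
running mean of the singular values. On two batches it is exponential
for the largest eigenvalue and proportional to the dimension for the
Frobenius norm.

Two questions are left open. One is the exact one-batch constant for
real heads. The other is whether independent batches from a fixed token
distribution typically show the two-batch obstruction.

%% ====================================================================
\appendix
\section{Proofs of Main Theorems}
\label{app:proofs}

The following standard fact is used twice \cite{bhatia}. If $x$ and $y$
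are nonnegative decreasing sequences and every partial sum of $x$ is at
most the corresponding partial sum of $y$, then
$\norm{x}_2\le\norm{y}_2$.

\subsection{Proof of Theorem~\ref{thm:one} (One-Batch Lower Bound)}

Write $A=A_0-D$, with $A_0=\sum_k\sigma_ku_ku_k^\top$ and
$D=\sum_k\sigma_k\Pi_k/q$. Then $D\succeq0$, $\norm{D}=\sigma_1/q$ and
$\norm{D}_F=\norm{\sigma}_2/\sqrt q$.

\textit{Part (i).}
The positive eigenvalues of $A$ are $\sigma_k(1-1/q)$, with
eigenvectors $u_k$. Deflating them leaves $-P_\perp DP_\perp$.

\textit{Part (ii).}
Put $F=A_0+\A(N)$, so that $\A(M+N)=F-D$ and $\tr F=\sum_k\sigma_k$.
Let $f_1\ge f_2\ge\cdots$ be the positive eigenvalues of $F$, padded
with zeros. Their sum is at least $\tr F$.

If $Nx=0$, then also $x^\top N=0$, so $x^\top\A(N)x=0$. The quadratic
forms of $F$ and $A_0$ therefore agree on a subspace of codimension at
most $2R$. The Courant--Fischer principle gives $f_{l+2R}\le\sigma_l$
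for all $l\ge1$. Subtracting these inequalities for $l>k$ from
$\sum_lf_l\ge\sum_l\sigma_l$ yields
\begin{equation}\label{eq:spread}
  f_1+\dots+f_{k+2R}\ \ge\ \sigma_1+\dots+\sigma_k\qquad(k\ge1).
\end{equation}
The left side is at most $(k+2R)f_1$, and
$\lmax(F-D)\ge f_1-\norm{D}$. This proves the first bound.

For $k\ge R+1$, monotonicity of $f$ and \eqref{eq:spread} give
\[
  \sum_{l\le k}f_l\ \ge\ \frac{k}{k+2R}\sum_{l\le k}\sigma_l
  \ \ge\ \frac13\sum_{l\le k}\sigma^{[R]}_l .
\]
For $k\le R$ the same conclusion follows from the case $k=R+1$, because
$\sum_{l\le k}f_l\ge\frac{k}{R+1}\sum_{l\le R+1}f_l$. Hence
$\norm{F}_F\ge\norm{f}_2\ge\frac13\|\sigma^{[R]}\|_2$. Subtracting
$\norm{D}_F$ proves the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:avg} (Spectral Averaging)}

By scaling, assume $\norm{C}\le1$. Put $A=\A(M)$, and extend $\A$
linearly to complex matrices.

\textit{Step 1 (Cayley transform).}
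Let $G=C+\ii I$ and $U=G^{-1}G^*$. Then $U$ is unitary,
$\norm{G}^2\le2$ and $\norm{G^{-1}}\le1$. For Hermitian $Z$ put
$\Lambda Z=-4\ii\,G^{-1}Z(G^*)^{-1}$. Since
$GZG^*-G^*ZG=-2\ii[C,Z]$ and $G$ commutes with $C$,
\begin{equation}\label{eq:cayley}
  Z-UZU^*=\A(\Lambda Z).
\end{equation}
The Hermitian matrix $Z_0=\frac{\ii}{4}GMG^*$ satisfies
$\Lambda Z_0=M$. Thus $A=Z_0-UZ_0U^*$, and
$\norm{Z_0}_1\le\frac12\norm{M}_1$.

\textit{Step 2 (Fixed point).}
Fix $\theta>s_1^{[R]}$, and let
$\psi(x)=\operatorname{sign}(x)\max(|x|-\theta,0)$ act on Hermitian
matrices through their eigenvalues. If $T,T'$ have orthonormal
eigenpairs $(t_a,v_a)$ and $(t'_b,v'_b)$, then
\[
  \norm{\psi(T)-\psi(T')}_F^2
  =\sum_{a,b}|\psi(t_a)-\psi(t'_b)|^2\,|v_a^*v'_b|^2
  \le\norm{T-T'}_F^2 .
\]
For $0<\beta<1$ the contraction principle therefore gives a Hermitian
$Z_\beta$ with
\[
  Z_\beta=\psi(T_\beta),\qquad
  T_\beta=Z_0-\beta U(Z_0-Z_\beta)U^* .
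\]
Put $E_\beta=T_\beta-Z_\beta$. By the definition of $\psi$,
$\norm{E_\beta}\le\theta$ and
$\ip{E_\beta}{Z_\beta}=\theta\norm{Z_\beta}_1$. With $W=Z_0-Z_\beta$
one has $E_\beta=W-\beta UWU^*$, so $\ip{E_\beta}{W}\ge0$ by
Cauchy--Schwarz. Consequently
\[
  \theta\norm{Z_\beta}_1\le\ip{E_\beta}{Z_0}\le\theta\norm{Z_0}_1 .
\]
Passing to a convergent subsequence as $\beta\to1$ gives
\[
  Z=\psi(A+UZU^*),\qquad \norm{Z}_1\le\norm{Z_0}_1 .
\]

\textit{Step 3 (Rank).}
Put $T=A+UZU^*$ and $E=T-Z$. If $t_1\ge t_2\ge\cdots$ are the singular
values of $T$, those of $E$ are $\min(t_l,\theta)$ and those of $Z$ are
$\max(t_l-\theta,0)$, in the same order. So for every $k$,
\[
  \norm{E}_{(k)}+\norm{Z}_{(k)}=\norm{T}_{(k)}
  \le\norm{A}_{(k)}+\norm{Z}_{(k)} .
\]
It follows that $\norm{E}_{(k)}\le\min(k\theta,\norm{A}_{(k)})$. If
$\rank Z\ge R+1$, then
\[
  (R+1)\theta=\norm{E}_{(R+1)}\le\norm{A}_{(R+1)}=(R+1)s_1^{[R]},
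\]
contrary to the choice of $\theta$. Hence $\rank Z\le R$.

Let $\theta$ decrease to $s_1^{[R]}$ and pass to a subsequence again.
The limit $Z$ has rank at most $R$ and $\norm{Z}_1\le\norm{Z_0}_1$, and
$E=A+UZU^*-Z$ satisfies
\[
  \norm{E}_{(k)}\le\min\bigl(ks_1^{[R]},\norm{A}_{(k)}\bigr)
  =s^{[R]}_1+\dots+s^{[R]}_k .
\]

\textit{Step 4 (Real heads).}
By \eqref{eq:cayley}, $E=\A(M-\Lambda Z)$. Let $N$ be the entrywise
real part of $-\Lambda Z$. Then $\A(M+N)=(E+\overline E)/2$, whose Ky
Fan norms are at most those of $E$. The matrix $-\Lambda Z$ is a real
linear combination of at most $R$ matrices $\ii vv^*$. For $v=a+\ii b$,
the real part of $\ii vv^*$ is $ab^\top-ba^\top$. Thus $N\in\NR$.
Finally $\norm{N}_1\le4\norm{Z}_1\le2\norm{M}_1$. \qed

\subsection{Proof of Theorem~\ref{thm:two} (Two-Batch Obstruction)}

\textit{Part (i).}
Put $o_+=(o,0)$ and $o_-=(0,o)$. These are eigenvectors of $C_2$ with
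eigenvalues $6+\tau$ and $6-\tau$. Block multiplication gives
\[
  \A_1(M)=0,\qquad \A_2(M)=\tau(o_+o_-^\top+o_-o_+^\top).
\]
The head $N=o_-o_+^\top-o_+o_-^\top$ has $\A_2(N)=-\A_2(M)$. This
proves (i).

For the other parts, fix $N\in\NR$ and put $E_j=\A_j(M+N)$. The upper
right block of $M+N$ is $S=I+N_{12}$, an operator on $H$, and
$\rank N_{12}\le2R$. Matrices on subspaces of $H$ are extended by zero.

\begin{lemma}[Cell estimate]
\label{lem:cell}
Let $\mathcal C=\R^p\otimes H_k$ be a cell of kind $j$, and let
$E_{\mathcal C}$ be the compression of $E_j$ to
$\mathcal C\oplus\mathcal C$. Let $\Delta$ be a real matrix on
$\mathcal C$ whose compression to each eigenspace of $g_j\otimes I$ is
zero. Then
\[
  \ip{\Delta}{S}\le\frac{1}{\sqrt2}\norm{\Delta}_F\norm{E_{\mathcal C}}_F,
  \qquad
  \ip{\Delta}{S}\le p\,\norm{\Delta}_1\,\lmax(E_j).
\]
\end{lemma}

\begin{proof}
Let $B=g_j\otimes I$, with eigenprojectors $\Pi_1,\dots,\Pi_p$ in
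increasing order of eigenvalue. Consecutive eigenvalues differ by $2$.
Define
\[
  Y=\sum_{a\ne b}\frac{\Pi_a\Delta\Pi_b}{2(a-b)},
  \qquad
  Z=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
Then $[B,Y]=\Delta$. The space $\mathcal C\oplus\mathcal C$ is
invariant under $C_j$, which acts there as $6I+B\oplus B$. So the upper
right block of $E_{\mathcal C}$ is $\frac12[B,S_{\mathcal C}]$, where
$S_{\mathcal C}$ is the compression of $S$. Therefore
\[
  \ip{Z}{E_{\mathcal C}}=\ip{Y}{[B,S_{\mathcal C}]}
  =\ip{[B,Y]}{S_{\mathcal C}}=\ip{\Delta}{S}.
\]
The first bound follows from
$\norm{Z}_F=\sqrt2\norm{Y}_F\le\norm{\Delta}_F/\sqrt2$.

For an integer $n$, the integral
$\frac1{2\pi}\int_0^{2\pi}\ii(t-\pi)e^{\ii nt}\,dt$ equals $1/n$ if
$n\ne0$, and $0$ if $n=0$. Hence
\[
  Y=\frac1{4\pi}\int_0^{2\pi}\ii(t-\pi)\,
  e^{\ii tB/2}\Delta e^{-\ii tB/2}\,dt,
  \qquad
  \norm{Y}_1\le\frac\pi4\norm{\Delta}_1\le\norm{\Delta}_1 .
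\]
Let $Z_-\succeq0$ be the negative part of $Z$, so that
$\tr Z_-=\norm{Y}_1$. With $\widehat\Pi_a=\Pi_a\oplus\Pi_a$, put
$Z'=p\sum_a\widehat\Pi_aZ_-\widehat\Pi_a$. Cauchy--Schwarz gives
$\|Z_-^{1/2}x\|^2\le p\sum_a\|Z_-^{1/2}\widehat\Pi_ax\|^2$, which is
the pinching inequality $Z'\succeq Z_-$. Thus $Z+Z'\succeq0$, with
trace $p\norm{Y}_1$. By \eqref{eq:diag},
$\ip{Z'}{E_{\mathcal C}}=0$. It follows that
\[
  \ip{\Delta}{S}=\ip{Z+Z'}{E_{\mathcal C}}
  \le p\norm{Y}_1\lmax(E_j).
\]
Since $\lmax(E_j)\ge0$, the second bound follows.
\end{proof}

\textit{A flow from level $m$ to the root.}
Suppose $m\le L$ and $2R<3^m$. The space $H_m\cap\ker N_{12}$ has
dimension at least $3^m-2R>0$. Let $\rho_m$ be its orthogonal
projector, normalised to have trace one. Then $\ip{\rho_m}{S}=1$.

Given $\rho_{k+1}$ on $H_{k+1}=\R^3\otimes H_k$, let $r_1,r_2,r_3$ be
its three diagonal blocks. Define
\[
  \rho'_{k+1}=\diag(r_1,r_2,r_3)\ \text{ on }H'_{k+1},
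  \qquad
  \rho_k=r_1+r_2+r_3\ \text{ on }H_k .
\]
All these matrices are positive semidefinite with trace one. In
particular $\rho_0=oo^\top$. Put
\[
  \Delta_{1,k}=\rho'_{k+1}-\rho_k,\qquad
  \Delta_{2,k}=\rho_{k+1}-\rho'_{k+1}.
\]
Then $\Delta_{j,k}$ is supported on $\mathcal C_{j,k}$ and has trace
norm $2$.

Both matrices satisfy the hypothesis of Lemma~\ref{lem:cell}. The
eigenvectors of $g_1$ have entries $\pm\frac12$, so each compression of
$\Delta_{1,k}$ is $\frac14(-\rho_k+r_1+r_2+r_3)=0$. The compression of
$\Delta_{2,k}$ belonging to $(e_\alpha,\pm e_\alpha)/\sqrt2$ is
$\frac12(-r_\alpha+r_\alpha)=0$. Telescoping gives
\begin{equation}\label{eq:flow}
  1=o^\top So+\sum_{k<m}\ip{\Delta_{1,k}}{S}
  +\sum_{k<m}\ip{\Delta_{2,k}}{S}.
\end{equation}
The compression of $E_2$ to the span of $o_+,o_-$ has zero diagonal and
off-diagonal entry $\tau\,o^\top So$. Hence
\begin{equation}\label{eq:root}
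  o^\top So\le\frac{\lmax(E_2)}{\tau},\qquad
  o^\top So\le\frac{\norm{E_2}_F}{\sqrt2\,\tau}.
\end{equation}

\textit{Part (ii).}
Let $\lambda=\max_j\lmax(E_j)$. Apply \eqref{eq:root} and the second
bound of Lemma~\ref{lem:cell}, with $p=4$ and $p=6$, to
\eqref{eq:flow}. The result is $1\le\lambda(\tau^{-1}+8m+12m)$.

\textit{Part (iii).}
Take $m=L$. Since $R\le d/24<3^L/4$, the matrix $\rho_L$ has rank at
least $3^L/2$, so $\norm{\rho_L}\le2\cdot3^{-L}$. The construction
gives $\|\rho'_{k+1}\|\le\norm{\rho_{k+1}}$ and
$\norm{\rho_k}\le3\norm{\rho_{k+1}}$. Thus $\rho_k$ and $\rho'_k$ have
operator norm at most $2\cdot3^{-k}$. As their traces are one, their
squared Frobenius norms obey the same bound. The two terms of each
$\Delta_{j,k}$ have orthogonal supports, so
\[
  \sum_k\norm{\Delta_{1,k}}_F^2\le\sum_{k\ge0}2(3^{-k}+3^{-k-1})=4,
  \qquad
  \sum_k\norm{\Delta_{2,k}}_F^2\le\sum_{k\ge0}4\cdot3^{-k-1}=2 .
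\]
Let $\Gamma=\max_j\norm{E_j}_F$. Cells of one kind are orthogonal, so
$\sum_k\|E_{\mathcal C_{j,k}}\|_F^2\le\Gamma^2$ for each $j$. Apply
\eqref{eq:root}, the first bound of Lemma~\ref{lem:cell} and
Cauchy--Schwarz to \eqref{eq:flow}:
\[
  1\le\Gamma\Bigl(\frac1{\sqrt2\,\tau}+\sqrt2+1\Bigr)
  =\frac{\Gamma}{\Gamma_0}\bigl(1+(2+\sqrt2)\tau\bigr).
\]
Since $2+\sqrt2<4$, this proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:exp} (Exponential Construction)}

Let $V_k$ be the span of the images of $\ker P$ under all products of
at most $k$ factors from $\{C_1,C_2\}$. Then $V_0=\ker P$ and
$\dim V_{m-1}\le K(2^m-1)=R$. Decompose $\R^d$ into $W_0=V_0$,
$W_k=V_k\ominus V_{k-1}$ for $0<k<m$, and $W_m=V_{m-1}^\perp$. Each
$C_j$ is symmetric and maps $V_k$ into $V_{k+1}$, so it is block
tridiagonal in this decomposition.

Let $G$ equal $(k/m)I$ on $W_k$. Then $m[C_j,G]$ is the difference of
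the block superdiagonal and the block subdiagonal of $C_j$. Each has
norm at most $c$, so $\norm{[C_j,G]}\le2c/m$. For $N=GMG-M$,
\[
  \A_j(M+N)=G\A_j(M)G+\tfrac12\bigl([C_j,G]MG+GM[C_j,G]\bigr).
\]
Since $G=GP=PG$ and $\norm{G}\le1$, the first term is at most
$\theta_0I$. The second has norm at most $2c\norm{M}/m$.

Let $\Pi$ project onto $V_{m-1}$. Since $G=I$ on $W_m$, one has
$(I-\Pi)N(I-\Pi)=0$. Hence $N=T-T^\top$ with $T=\Pi N(I-\Pi/2)$, and
$\rank T\le R$. \qed

\subsection{Proof of Corollary~\ref{cor:law} (Head-Count Laws)}

\textit{One batch.}
Take $d\ge4/\theta^2$. By Theorem~\ref{thm:one}(i), one deflation step
meets both criteria. The singular values of $A$ are
$s=(1-1/d,1/d,\dots,1/d)$, at $\ell_2$ distance $d^{-1/2}$ from
$\sigma=(1,0,\dots)$, and averaging does not increase this distance. By
Theorems~\ref{thm:one} and~\ref{thm:avg},
\begin{gather*}
  \frac1{2R+1}-\frac1d\ \le\ \inf_{N\in\NR}\lmax(\A(M+N))
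  \ \le\ \frac1{R+1}+\frac1d,\\
  \frac1{3\sqrt{R+1}}-\frac1{\sqrt d}\ \le\
  \inf_{N\in\NR}\norm{\A(M+N)}_F
  \ \le\ \frac1{\sqrt{R+1}}+\frac1{\sqrt d}.
\end{gather*}
The terms in $d$ are at most $\theta/2$, which gives both rates.

\textit{Two batches.}
The deflation count is Theorem~\ref{thm:two}(i). Let $m$ be the largest
integer with $8+20m<1/\theta$, and take $L\ge m$.
Theorem~\ref{thm:two}(ii) gives $R_\lambda(\theta)\ge3^m/2$. Now apply
Proposition~\ref{prop:exp} to $C_j-6I$, with $P$ removing the leading
eigenvector of $\A_2(M)$. Here $c=5$, $K=1$ and $\theta_0=0$, so
$R_\lambda(\theta)<2^{\lceil10/\theta\rceil}$. Finally,
Theorem~\ref{thm:two}(iii) gives $d/24<R_\Gamma(\theta)\le d/2$ for
every $0\le\theta<\frac23\Gamma_0$. \qed

%% ====================================================================
\end{document}
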